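# The Sample Cost of Learning from Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg and Kabanets (CCC, 2023) turned errorless average-case heuristics for $\mathsf{MK^tP}$ and $\mathsf{MKTP}$ into agnostic learners for circuits over samplable distributions. We determine how far a relativizing proof can reduce the number of examples that such learners use.

Consider size-$s$ circuits on $n$ bits, excess error $\varepsilon\le 1/12$, and samplers with running time $T$ and $a$ bits of advice. Let $s,T,a,1/\varepsilon$ be polynomially bounded, with $s\ge Cn$ for an absolute constant $C$. Learners are uniform, and their running time $\tau$ lies between a large enough polynomial and $2^{n/(200\log n)}$.

- Relative to an oracle under which $\mathsf{DistPH}\subseteq\mathsf{AvgP}$, the optimal sample complexity for $n\le a\le T/C$ is
$$\Theta\left(\frac1{\varepsilon^2}\left(s\log s+\frac{a}{\log(\log\tau/\log n)}\right)\right).$$
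The lower bound holds even if the learner knows the sampler and makes membership queries. The upper bound holds, with or without an oracle, whenever $\mathsf{MK^tP}$ has an errorless heuristic.
- Relative to a second oracle, $\mathsf{MKTP}$ has an errorless heuristic, but samplers with no advice and time $T=n^d$, $d\ge2$, force $\widetilde\Omega(T/\varepsilon^2)$ examples for infinitely many $n$. It follows that $\mathsf{MK^tP}$ has no errorless heuristic in this world.

**Keywords and phrases** agnostic learning, sample complexity, meta-complexity, relativization

## 1 Introduction

With unlimited time, $O(s\log s/\varepsilon^2)$ examples suffice to agnostically learn circuits of size $s$ over any distribution. The known efficient learners based on errorless average-case assumptions use more. Their sample size grows with the complexity of the distribution on inputs, although they are not asked to learn that distribution.

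Hirahara and Nanashima [15] gave the first such learner, assuming that $\mathsf{NP}$ is easy on average. Goldberg and Kabanets [10] weakened the assumption to an errorless heuristic for $\mathsf{MK^tP}$, the problem of computing time-bounded Kolmogorov complexity. For distributions samplable in time $T$ with $a$ bits of advice, their learner takes
$$\big((s+a+\log T)^3\,\varepsilon^{-8}\big)^{1+o(1)}$$
examples. They also obtained learners from the related problem $\mathsf{MKTP}$, and asked whether the gap between the two assumptions can be closed.

Must an efficient learner pay for the sampler in examples? An unconditional positive answer would imply $\mathsf P\ne\mathsf{NP}$. The arguments in this line of work relativize, however, and for such arguments we can find the exact price.

▶ **Theorem 1** (The cost of advice: Informal version). *There is an oracle under which $\mathsf{PH}$ is easy on average, but uniform learners with time $\tau\le2^{n/(200\log n)}$ need*
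$$\Omega\left(\frac{a}{\varepsilon^2\log(\log\tau/\log n)}\right)$$
*labels to agnostically learn linear-size circuits over a known distribution with an $a$-bit description. For polynomially bounded parameters and large enough $\tau$, any errorless heuristic for $\mathsf{MK^tP}$ gives a learner that meets this bound, apart from the statistical term $O(s\log s/\varepsilon^2)$.*

Extra time therefore saves examples, but very slowly. To halve the displayed expression, one must square the exponent of the running time.

Under the assumption about $\mathsf{MKTP}$, the learner also pays for the sampler's running time.

▶ **Theorem 2** (The cost of time: Informal version). *There is an oracle under which $\mathsf{MKTP}$ has an errorless heuristic and $\mathsf{MK^tP}$ has none. In this world, for each $T=n^d$ with $d\ge2$, uniform learners with time at most $2^{n/(200\log n)}$ need $\widetilde\Omega(T/\varepsilon^2)$ labels, infinitely often, over a distribution samplable in time $T$ without advice.*

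### 1.1 Results

Logarithms are binary, and we write
$$L(\tau,z):=\big\lceil\log(\log\tau/\log z)\big\rceil .$$
The parameters $s,a,T,\tau,1/\varepsilon$ are computable integer-valued functions of $n$, and learners are given their values. Conditions on them need only hold for large $n$. Call $(\tau,\varepsilon)$ *admissible* if
$$n^2\le\tau\le2^{n/(200\log n)}\qquad\text{and}\qquad 12\le1/\varepsilon\le\tau .$$
Throughout, $C$ is a sufficiently large absolute constant.

**The sample cost under $\mathsf{MK^tP}$**

▶ **Theorem 3.** *There is an oracle $O$ with $\mathsf{DistPH}^O\subseteq\mathsf{AvgP}^O$ and the following property. For every admissible $(\tau,\varepsilon)$ and every $a$ with $n\le a\le\tau$, there is an ensemble $D$ such that:*

- *$D$ is samplable without the oracle in time $O(a)$ with $a$ bits of advice;*
- *every uniform time-$\tau$ learner that sees at most*
$$10^{-5}\cdot\frac{a}{\varepsilon^2L(\tau,n)}$$
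*labels fails to $\varepsilon$-agnostically learn $\mathsf{SIZE}^O[Cn]$ over $D_n$, for all large $n$. This holds even if it is given the advice and may make membership queries.*

▶ **Theorem 4.** *The following holds relative to every oracle. Suppose $(\mathsf{MK^tP},\mathcal U)\in\mathsf{AvgBPP}$. Then there is a constant $K$ such that, whenever $s\ge n$, $Z=s+a+T+1/\varepsilon$ and $Z^K\le\tau\le2^Z$, the class $\mathsf{SIZE}[s]$ is $\varepsilon$-agnostically learnable over unknown distributions in $\mathsf{Samp}[T]/a$ in time $\tau$ from*
$$O\left(\frac1{\varepsilon^2}\left(s\log s+\frac a{L(\tau,Z)}+\log\tau\right)\right)$$
*random examples.*

At $\tau=Z^K$, this replaces the cubic dependence in [10, Theorem 5] by a nearly linear one, and $\varepsilon^{-8}$ by $\varepsilon^{-2}$.

▶ **Corollary 5.** *For every $\kappa$ there is a $K'$ such that the following holds relative to $O$. Let $s,a,T,1/\varepsilon\le n^\kappa$, with $s\ge Cn$ and $n\le a\le T/C$. Let $(\tau,\varepsilon)$ be admissible, with $\tau\ge n^{K'}$. Then the optimal sample complexity of uniform time-$\tau$ agnostic learning of $\mathsf{SIZE}[s]$ over $\mathsf{Samp}[T]/a$ is*
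$$\Theta\big((s\log s+a/L(\tau,n))\,\varepsilon^{-2}\big).$$

**Proof.** For large $K'$ we have $L(\tau,Z)=\Theta(L(\tau,n))$. Also $\log\tau\le s$, so Theorem 4 gives the upper bound. Theorem 3 gives the second term of the lower bound. For the first term, Lupanov's bound shows that $\mathsf{SIZE}[s]$ contains every function of the first $\log M$ input bits, for some $M=\Omega(s\log s)$. Apply Lemma 11 to the resulting partition of $\{0,1\}^n$. ◀

**The sample cost under $\mathsf{MKTP}$**

▶ **Theorem 6.** *There are an oracle $O'$ and a constant $c>0$ such that, relative to $O'$:*

1. *$(\mathsf{MKTP},\mathcal U)\in\mathsf{AvgP}$.*
2. *Let $T=n^d$ for an integer $d\ge2$, and let $(\tau,\varepsilon)$ be admissible with $\tau\ge T$. There is an ensemble $D$, samplable in time $T$ without advice, over which every uniform time-$\tau$ learner seeing at most $cT/(\varepsilon^2L(\tau,n))$ labels fails to $\varepsilon$-agnostically learn $\mathsf{SIZE}[Cn]$ for infinitely many $n$. Membership queries are allowed.*
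3. *$(\mathsf{MK^tP},\mathcal U)\notin\mathsf{AvgBPP}$.*

For constant $\varepsilon$, the bound in item 2 is optimal up to polylogarithmic factors.

▶ **Proposition 7.** *Relative to every oracle, if $(\mathsf{MKTP},\mathcal U)\in\mathsf{AvgBPP}$ and $s\ge n$, then $\mathsf{SIZE}[s]$ is $\varepsilon$-agnostically learnable over explicitly given distributions in $\mathsf{Samp}[T]/a$, in time $\mathsf{poly}(s,a,T,1/\varepsilon)$, from $\widetilde O\big((s+a+T+\varepsilon^{-O(1)})\,\varepsilon^{-2}\big)$ examples.*

Theorem 6 also calls for a correction to [10, Theorem 4]. The sample bound stated there, $((s+n)^3\varepsilon^{-26})^{1+o(1)}$, does not depend on $T$ or $a$. Taking $d=4$ shows that it fails relative to $O'$. The proof of [10, Theorem 36] applies a refuter to the target composed with the sampler, but counts only the size and input length of the target. The qualitative conclusion, learnability in polynomial time, is unaffected.

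### 1.2 Techniques

#### 1.2.1 Advice

Both sides of Corollary 5 come from a ladder of time bounds $t,t^2,t^4,\dots$, of which a time-$\tau$ learner can climb about $L=L(\tau,n)$ rungs.

For the lower bound, the oracle holds many random variables. At each rung it reveals almost all of the remaining ones to a heuristic for $\mathsf{PH}$. The heuristic still works if a $B$-bit variable stays hidden with probability $2^{-2B}/\mathsf{poly}(t)$. Hence $O(BL+\log\tau)$ bits suffice to name a variable that stays hidden on all $L$ rungs.

We take $B=\Theta(n/L)$, so that names fit into inputs and the $\log\tau$ overhead is absorbed. Then $a$ bits of advice point to $\Omega(a/L)$ hidden bits. One linear-size circuit can read all of them, using a key that is also hidden. With label noise, each bit costs the learner $\Omega(1/\varepsilon^2)$ labels.

For the upper bound, the time-bounded complexity of the unlabeled sample falls by at most about $a$ along the entire ladder. On some rung it falls by only about $a/L$. We find that rung and learn there.

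#### 1.2.2 Time

The measure $\mathsf{KT}$ charges the same for a step of computation as for a bit of description. Suppose we add a tally oracle that gives out at most $t/2$ bits to computations of length $t$. A $\mathsf{KT}$ description pays more for these bits than they are worth, and we show that $\mathsf{MKTP}$ stays easy on average. A time-$T$ sampler, on the other hand, obtains $\Omega(T)$ bits of advice at no cost in description length. This converts Theorem 3 into Theorem 6.

### 1.3 Related Work

The closest lower bound is due to Hirahara and Nanashima [15]. Building on Impagliazzo's layered random restrictions [18], and using a switching lemma over large alphabets, they gave an oracle under which $\mathsf{DistPH}\subseteq\mathsf{AvgP}$ and distribution-free learning is hard. Our first oracle uses that framework. A subsampling argument applied to their result already shows that sample size must grow polynomially with $a$. Theorem 3 determines the joint dependence on $a$, $\varepsilon$ and $\tau$ up to a constant factor.

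Ren and Santhanam [22] gave several relativization barriers for meta-complexity. We do not know of an earlier oracle under which $\mathsf{MKTP}$ is errorlessly easy and $\mathsf{MK^tP}$ is not. Tradeoffs between time and samples under cryptographic assumptions go back to [8], and [4] separates learning over samplable distributions from distribution-free learning.

On the algorithmic side, [11] extended the learner of [15] to randomized heuristics. The learners of [16] are sample-optimal in an average-case setting. The inference algorithm of [17] works in the worst case for efficiently generated sequences, whereas our labels are arbitrary. See [12] for a survey.

Our upper bounds serve to show tightness, and they draw on known ideas. Telescoping over time bounds is due to Hirahara [14]. The reduction of Kothari and Livni [20], used in [10, 15], cubes the sample size, so Section 4.1 gives a substitute. It combines random playout [7], relabeling by residuals [19], defensive forecasting [23], and the connection between calibrated multiaccuracy and loss minimization [13] (see also [5]). The conversion to a batch learner follows [1, 9].

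## 2 Preliminaries

### 2.1 Oracles and Average-case Complexity

In a relativized statement, all machines, samplers, circuits and Kolmogorov measures have access to the oracle. Circuit size counts wires. A machine running for $t$ steps asks queries of length at most $t$.

The query tape is not erased after a query. This convention matters only for the sampler in Theorem 6. With an erasing tape, item 2 loses a factor of $n$, and its stated consequences follow by increasing $d$.

An *errorless heuristic scheme* for a distributional problem receives an instance from the $n$th distribution and a parameter $\delta$, and runs in time $\mathsf{poly}(n/\delta)$. It returns the correct answer or $\bot$, and it returns $\bot$ with probability at most $\delta$ over the instance. This defines $\mathsf{AvgP}$. Its bounded-error randomized version is $\mathsf{AvgBPP}$ [10, Definition 7]. Under $\mathcal U$, the string in an instance is uniform and the unary parameters are arbitrary. The classes $\mathsf{DistNP}$ and $\mathsf{DistPH}$ allow all polynomial-time samplable ensembles.

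### 2.2 Time-bounded Kolmogorov Complexity

We use three measures.

- $\mathsf K^t(x)$ is the least length of a program that prints $x$ in $t$ steps.
- $\mathsf{pK}^t(x)$ is the least $k$ such that, for at least $2/3$ of all $r\in\{0,1\}^t$, some $k$-bit program prints $x$ in $t$ steps given $r$.
- $\mathsf{KT}(x)$ is the least $|d|+t$ such that the universal machine, with random access to $d$, computes any requested bit of $x$, or its end marker, in $t$ steps [2].

The threshold problems for $\mathsf K^t$ and $\mathsf{KT}$ are $\mathsf{MK^tP}$ and $\mathsf{MKTP}$. As usual, the universal machine has polylogarithmic simulation overhead, and $\mathsf{KT}(x)\le|x|+c_0\log|x|$ for a constant $c_0$ and all $|x|\ge2$.

Let $\mathsf{DP}_k(x;z)$ consist of $z=(z^1,\dots,z^k)$ followed by the $k$ inner products of $x$ with the $z^i$ modulo 2. The next two lemmas use the distinguisher and the sampler as black boxes, and so they relativize.

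▶ **Lemma 8** (Reconstruction [11]; see [10, Lemma 28]). *Let $k\le2|x|$ and $t\ge|x|$. Suppose a randomized time-$t$ algorithm with $O(\log t)$ bits of advice distinguishes $\mathsf{DP}_k(x;z)$, for uniform $z$, from a uniform string with constant advantage. Then $\mathsf{pK}^{\mathsf{poly}(t)}(x)\le k+O(\log t)$.*

▶ **Lemma 9** (Coding [21]). *If $\mu$ is sampled in time $t$ with $a\le t$ bits of advice, then every $x$ in its support has $\mathsf{pK}^{\mathsf{poly}(t)}(x)\le\log(1/\mu(x))+a+O(\log t)$.*

### 2.3 Random Restrictions

Consider finitely many variables $w$, each with a finite alphabet $\Sigma_w$. A DNF of width $W$ is a disjunction of terms, each prescribing the values of at most $W$ variables. A decision tree reads a whole variable at each node. We need a switching lemma that allows alphabets of different sizes. Its proof is Razborov's encoding argument (see [3]).

▶ **Lemma 10.** *Let $q\le1/2$. Independently leave each variable $w$ free with probability $q/|\Sigma_w|^2$, and otherwise fix it to a uniform value. The probability that a given width-$W$ DNF then requires decision-tree depth at least $h\ge1$ is at most $(4qW)^h$.*

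**Proof.** For a restriction $\rho$, consider the tree that repeatedly finds the first term not yet falsified and reads all its unassigned variables. It stops when that term is satisfied or no term remains.

Suppose some path has at least $h$ queries, and keep the first $h$ queries of the first such path. They form groups $J_1,J_2,\dots$, coming from terms $C_1,C_2,\dots$. Extend $\rho$ to $\rho'$ by setting each $J_i$ as $C_i$ prescribes. For each of the $h$ variables, record its position in its term, whether it ends its group, and its value on the path.

The record and $\rho'$ determine $\rho$. Indeed, $C_1$ is the first term not falsified by $\rho'$, and the record identifies $J_1$. After $J_1$ is given its path values, the first term not falsified is $C_2$, and so on.

We have $\Pr[\rho]\le\Pr[\rho']\prod_w(2q/|\Sigma_w|)$, with the product over the $h$ variables. Fix $\rho'$ and sum over records, one entry at a time. Given the earlier entries, there are at most $2W$ choices of position and flag. Each choice determines $w$, which has $|\Sigma_w|$ possible values. Each entry thus contributes a factor of at most $4qW$. Summing over $\rho'$ proves the lemma. ◀

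### 2.4 Agnostic Learning

Labels lie in $\{\pm1\}$. For a distribution $D_n$, put $\langle h,g\rangle=\mathbb E_{x\sim D_n}[h(x)g(x)]$. An algorithm *$\varepsilon$-agnostically learns* $\mathcal C$ over $D_n$ if, for every target $g:\{0,1\}^n\to\{\pm1\}$, with probability at least $2/3$ it outputs a circuit $h$ with
$$\langle h,g\rangle\ge\max_{f\in\mathcal C}\langle f,g\rangle-2\varepsilon .$$
Equivalently, the error of $h$ exceeds the optimum by at most $\varepsilon$. A time-$\tau$ learner outputs a circuit of size at most $\tau$, which may have oracle gates. We write $\mathsf{Samp}[T]/a$ for the ensembles samplable in time $T$ with $a$ bits of advice. Upper bounds are asserted for all large $n$.

▶ **Lemma 11.** *Let $\gamma=12\varepsilon\le1$. Give a set $\Omega$ the uniform distribution, and partition it into $M$ equal cells of size at least $\varepsilon^{-3}$. Let $f$ assign an independent uniform sign to each cell. Let $g=f\eta$, where the $\eta(x)$ are independent signs of mean $\gamma$. If an algorithm with no other information about $f,\eta$ queries $g$ at most $M/(16\gamma^2)$ times and outputs $h$, then*
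$$\Pr\big[\langle h,g\rangle\ge\langle f,g\rangle-3\varepsilon\big]\le3e^{-M/32}.$$

**Proof.** We may assume the algorithm makes exactly $m\le M/(16\gamma^2)$ distinct queries $x_j$, with answers $y_j$. Consider a null experiment in which the answers are fair coins. There $h$ is independent of $f$, so Hoeffding's inequality gives $\Pr[\langle h,f\rangle\ge1/2]\le e^{-M/8}$.

The likelihood ratio of the real experiment to the null one is $\prod_j(1+\gamma f(x_j)y_j)$. Its second moment in the null experiment is $(1+\gamma^2)^m\le e^{M/16}$. By Cauchy–Schwarz, $\Pr[\langle h,f\rangle\ge1/2]\le e^{-M/32}$ in the real experiment.

Given $f$ and the algorithm's view, the unqueried noise signs are still independent with mean $\gamma$. Also $2m/|\Omega|\le\varepsilon$. So each of
$$\langle h,g\rangle\le\gamma\langle h,f\rangle+2\varepsilon,\qquad \langle f,g\rangle\ge\gamma-\varepsilon$$
fails with probability at most $e^{-\varepsilon^2|\Omega|/2}\le e^{-M/32}$. When both hold, the event in the lemma implies $\langle h,f\rangle\ge1-6\varepsilon/\gamma=1/2$. ◀

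## 3 Lower Bounds

### 3.1 The Oracle

For each $n$ and each power of two $B\le n$, we create a *block* $(n,B)$. With $k=\lfloor n/3\rfloor$, it consists of independent uniform $B$-bit variables
$$\mathit{key}_v\quad\text{and}\quad w_{v,u}\qquad(v,u\in\{0,1\}^k).$$
The first part of the oracle is
$$F(1^n,B,v,y,u,j)=\begin{cases}\text{bit $j$ of }w_{v,u}&\text{if }y=\mathit{key}_v,\\0&\text{otherwise.}\end{cases}$$
Such a query has length greater than $n$ and at most $O(n)$. Its answer depends on two variables.

Let $t_i=2^{2^i}$. All variables start out free. In *stage* $i=3,4,\dots$, each free variable of each block $(n,B)$ with $n<t_i$ stays free with probability
$$2^{-2B}t_i^{-2},$$
and is otherwise *revealed*. These choices are independent of one another and of the values. We call the collection of all these choices the *schedule*. The *history* $\mathcal H_i$ consists of the choices in stages up to $i$, together with the values revealed in those stages. Given $\mathcal H_{i-1}$, stage $i$ is a restriction as in Lemma 10, with $q=t_i^{-2}$.

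The second part of the oracle, $A$, is defined level by level. A *level-$i$ query* is a fully quantified oracle circuit $\varphi$ of description length at most $t_i$, padded to length $t_{i+1}$. Its gates can reach $A$ only at levels below $i$, and $F$ only in blocks with $n<t_i$.

Hold the lower levels of $A$ fixed, along with the variables revealed by stage $i$. If $\varphi$ has the same truth value under every assignment to the remaining variables, then $A$ returns that value. Otherwise it returns $\bot$. An extra bit in the query lets us encode these three outcomes by Boolean answers.

By induction, level $i$ of $A$ is a function of $\mathcal H_i$. Every answer other than $\bot$ is correct. Let $O$ be the join of $F$ and $A$, encoded so that all its strings begin with $0$.

### 3.2 PH Is Easy on Average

▶ **Lemma 12.** *With probability 1, $\mathsf{DistPH}^O\subseteq\mathsf{AvgP}^O$.*

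**Proof.** Fix a clocked polynomial-time oracle sampler and a clocked $\mathsf{PH}$ machine with $d$ quantifier blocks. For an instance $x$, let $\varphi_x$ be the quantified oracle circuit expressing acceptance. Let $p(n)\ge n$ be a polynomial bounding the sampler's time and the length of $\varphi_x$.

Take a large $j$ with $t:=t_j\ge p(n)$, and fix the sampler's coins. We claim that $A$ answers $\bot$ on $\varphi_x$ at level $j+d+1$ with probability at most $11t^{-3}$. Note that every stage after $j$ has $q\le t^{-4}$.

First condition on $\mathcal H_j$ and on all values. This fixes the sampler's run, which touches at most $2t$ variables. Except with probability $2t^{-3}$, all of them are revealed by the end of stage $j+1$. Whether this happens is determined by $\mathcal H_{j+1}$, and when it does, $\mathcal H_{j+1}$ also determines $x$.

Now condition only on such a history $\mathcal H_{j+1}$. For each setting of its quantified bits, $\varphi_x$ is computed by a decision tree of depth $2t$ in the free variables. An OR of such trees is a width-$2t$ DNF, and an AND is the complement of one.

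Use one stage for each of the $d-1$ inner quantifier blocks. Each block has at most $2^t$ subformulas. By Lemma 10, all of them in turn become trees of depth at most $2t$, except with total probability $d\,2^t(8t^{-3})^{2t}\le t^{-3}$. In the last stage, Lemma 10 with $h=1$ makes the whole formula constant, except with probability $8t^{-3}$. This proves the claim.

By Markov's inequality, the probability over $O$ that more than a $1/t$ fraction of the sampler's coins lead to $\bot$ is at most $11t^{-2}$. A union bound over all $n$ with $p(n)\le t_j$ gives $11/t_j$, which is summable in $j$. By the Borel–Cantelli lemma, there is almost surely a $j_0$ such that no $j\ge j_0$ is bad in this way.

Given $(x,n,\delta)$, the heuristic takes the least $j\ge j_0$ with $t_j\ge\max(p(n),1/\delta)$ and submits $\varphi_x$ at level $j+d+1$. This takes time $\mathsf{poly}(n/\delta)$. There are only countably many pairs of machines, so the lemma follows. ◀

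### 3.3 Advice Costs Examples

Fix $a,\tau,\varepsilon$ as in Theorem 3, and let $n$ be large. Put $L=L(\tau,n)$, so $1\le L\le\log n$. Let $B$ be the largest power of two not exceeding $k/(8L)$, and let $r$ be the largest power of two not exceeding $a/k$. Then $B\ge n/(50\log n)$, and so
$$\tau^4\le2^B\le2^{k/8},\qquad M:=rB\ge\frac a{32L}.\tag{1}$$

Call a variable of block $(n,B)$ *hidden* if it is not revealed in any stage with $t_i\le\tau$. At most $L$ stages satisfy $n<t_i\le\tau$, and the product of their $t_i$ is at most $\tau^2$. Thus the variables are hidden independently, each with probability at least
$$2^{-2BL}\tau^{-4}\ge2^{-k/2}.$$

Let $v$ be the first index for which $\mathit{key}_v$ is hidden. Let $u_1,\dots,u_r$ be the first $r$ indices $u$ for which $w_{v,u}$ is hidden. Since $r\le\tau\le2^{k/2-1}$, a Chernoff bound shows that these exist except with probability $2^{-n}$. If they do not exist, choose $v$ and distinct $u_i$ arbitrarily.

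The advice is $\alpha=(u_1,\dots,u_r)$, and $D_n$ is uniform on
$$\Omega=\{u_1,\dots,u_r\}\times\{0,1\}^{n-k}.$$
We have $|\alpha|\le a$, and sampling takes time $O(a)$. Note that $\alpha$ depends only on $n,a,\tau$ and the schedule.

▶ **Lemma 13.** *Let $G$ be any additional oracle determined by the schedule. With probability 1, the following holds for all $a,\tau,\varepsilon$ as above. Every uniform time-$\tau$ learner that has $\alpha$, has access to $O$ and $G$, and sees at most $10^{-5}a/(\varepsilon^2L)$ labels fails to learn $\mathsf{SIZE}^O[Cn]$ over $D_n$ for all large $n$.*

**Proof.** Fix the parameters and a learner, clocked to obey both bounds under every oracle. Since $D_n$ is known, we may regard random examples as membership queries.

Condition on a schedule for which $v,u_1,\dots,u_r$ exist. Condition also on all values except those of $\mathit{key}_v$ and $w_{v,u_1},\dots,w_{v,u_r}$. These remaining values are uniform and independent.

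**The target.** Parse an input as $(u,j,y)$, where $|u|=k$ and $|j|=\log B$. Define
$$f(u,j,y)=(-1)^{F(1^n,B,v,\mathit{key}_v,u,j)}.$$
A single oracle gate with $O(n)$ wires computes $f$. On $\Omega$, it assigns independent uniform signs to the $M$ cells indexed by $(u,j)$. Each cell has size $2^{n-k}/B\ge\varepsilon^{-3}$. Let $g=f\eta$ on $\Omega$, as in Lemma 11, and let $g=1$ elsewhere.

**Removing the key.** Obtain $O^\circ$ from $O$ by answering $0$ to every $F$-query that begins with $(1^n,B,v)$. Answers of $A$ to queries of length at most $\tau$ do not depend on hidden values. Our conditioning therefore fixes $O^\circ$ on all queries of that length. It also fixes $G$ and $\alpha$.

Run the learner on $g$ with $O^\circ$ in place of $O$. Let $h^\circ$ be the function that its output circuit computes under $O^\circ$ and $G$. This entire experiment is independent of $\mathit{key}_v$. The real run agrees with it unless some query guesses $\mathit{key}_v$, which has probability at most $\tau2^{-B}$.

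For the same reason, on each input, the output circuit guesses the key with probability at most $\tau2^{-B}$. By Markov's inequality and (1), the real hypothesis $h$ differs from $h^\circ$ on at most an $\varepsilon/2$ fraction of $\Omega$, except with probability
$$\tau2^{-B}(1+2/\varepsilon)\le3\tau^{-2}.$$

**The learner fails.** Outside this event, success implies $\langle h^\circ,g\rangle\ge\langle f,g\rangle-3\varepsilon$. By (1), the number of labels is at most $M/(16(12\varepsilon)^2)$, so Lemma 11 applies to the run with $O^\circ$. The success probability, over the oracle, the noise and the learner's randomness, is at most
$$2^{-n}+3\tau^{-2}+3e^{-M/32}=O(n^{-2}).$$

By Markov's inequality and Borel–Cantelli, almost every oracle makes the success probability, averaged over $\eta$, less than $1/2$ for all large $n$. For each such $n$, some fixed $\eta$ gives a target on which the learner fails. There are countably many learners and computable parameter functions, which completes the proof. ◀

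Lemmas 12 and 13, with $G=\emptyset$, prove Theorem 3.

### 3.4 Under MKTP, Time Costs Examples

▶ **Lemma 14.** *Let $O$ be an oracle whose strings all begin with $0$, and suppose $\mathsf{DistNP}^O\subseteq\mathsf{AvgP}^O$. Then for every $G\subseteq\{1^{2j}:j\ge1\}$, we have $(\mathsf{MKTP},\mathcal U)\in\mathsf{AvgP}$ relative to $O\cup G$.*

**Proof.** Identify $G$ with the bit sequence whose $j$th entry says whether $1^{2j}\in G$. A time-$t$ computation depends only on the first $\lfloor t/2\rfloor$ entries.

Let $(y,1^s)$ and $\delta$ be given, with $|y|=N\ge2$. If $s\ge N+c_0\log N$, answer yes. Otherwise let $\theta$ be the least even integer with $\theta\ge2\log(20N^{c_0}/\delta)$. Define two languages in $\mathsf{NP}^O$.

- $(y,1^\theta)\in\mathrm{Slow}$ if there are $t>\theta$, a description $d$ with $|d|+t\le N+c_0\log N$, and a string $\beta\in\{0,1\}^{\lfloor t/2\rfloor}$, such that $d$ computes each bit of $y$ in time $t$ when $\beta$ stands in for $G$.
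- $(y,\beta,1^s)\in\mathrm{Fast}$, where $|\beta|=\theta/2$, if there are $t\le\theta$ and $d$ with $|d|+t\le s$, such that $d$ computes each bit of $y$ in time $t$ when $\beta$ stands in for $G$.

Each triple $(t,d,\beta)$ describes at most one string. So the fraction of $y$ in Slow is at most
$$\sum_{t>\theta}2N^{c_0}2^{-t}2^{t/2}\le5N^{c_0}2^{-\theta/2}\le\delta/4.$$

Run the errorless heuristic for Slow with failure parameter $\delta/4$, and return $\bot$ unless it answers no. If it answers no, then $\mathsf{KT}(y)\le s$ exactly when $(y,\beta,1^s)\in\mathrm{Fast}$ for the true prefix $\beta$ of $G$.

Read this prefix. Run the errorless heuristic for Fast, designed for uniform $(y,\beta)$, with failure parameter $\delta2^{-\theta/2}/2$, and return its answer. For every fixed $\beta$, it fails on at most a $\delta/2$ fraction of $y$.

The algorithm never errs, and it fails with probability at most $\delta$. It runs in time $\mathsf{poly}(N/\delta)$, since $2^\theta=\mathsf{poly}(N/\delta)$. ◀

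**Proof of Theorem 6.** For each $d\ge2$, let $a_d(n)$ be the largest power of two not exceeding $n^d/C$. List the countably many pairs $(d,\tau)$ allowed in item 2, so that each occurs infinitely often. To the successive entries, assign increasing input lengths $n$, large enough for Section 3.3 to apply and for the numbers $a=a_d(n)$ to be distinct.

For each entry, take the advice $\alpha$ constructed in Section 3.3 for $(n,a,\tau)$. Put $1^{2(a+j)}$ into $G$ exactly when $\alpha_j=1$. The intervals $(a,2a]$ are disjoint, and $G$ is determined by the schedule. Fix an outcome for which Lemmas 12 and 13 hold, and let $O'=O\cup G$. Lemma 14 gives item 1.

For item 2, the sampler computes $a=a_d(n)$ and $r$, and picks a random $i\in[r]$. It reads $u_i$ from $G$ and appends $n-k$ random bits. Its $k$ queries are successive extensions of one unary string of length at most $4a$. So it runs in time $O(a)\le n^d$ and needs no advice. At the infinitely many lengths assigned to $(d,\tau)$, it samples the distribution of Lemma 13. Since $a\ge T/(2C)$, item 2 follows.

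Finally, suppose $(\mathsf{MK^tP},\mathcal U)\in\mathsf{AvgBPP}$ relative to $O'$. Take $d=2$ and $\varepsilon=1/12$. Theorem 4 gives a polynomial-time learner with $O(n\log n)$ examples, whereas item 2 requires $\Omega(n^2)$. This proves item 3. ◀

## 4 Matching Learners

Everything in this section relativizes.

### 4.1 From Tests to Learners

A *test* is a randomized circuit on $\{\pm1\}^m$. We write $\Phi(b)$ for its acceptance probability on $b$. For a class $\mathcal C$ and a tuple $X=(x_1,\dots,x_m)$, the test is *$R$-valid* if

- $\mathbb E\,\Phi(b)\le0.2$ for uniform $b$, and
- $\Phi(b)\ge0.6$ whenever $\sum_jf(x_j)b_j\ge R$ for some $f\in\mathcal C$.

▶ **Lemma 15.** *There is a randomized polynomial-time algorithm that, given a test, outputs a prediction $p_j\in[-1,1]$ after seeing $b_1,\dots,b_{j-1}$. If the test is $R$-valid, then for every fixed $b$ and every $f\in\mathcal C$,*
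$$\mathbb E\sum_jp_jb_j\ge\sum_jf(x_j)b_j-O\big(R+\sqrt{m\log m}\big).$$

**Proof.** The algorithm builds an artificial label sequence $c\in\{\pm1\}^m$ that the test is likely to reject. For a prefix $w$, let $V(w)$ be the mean of $\Phi$ over uniform completions of $w$.

**The predictor.** In round $j$, let
$$\delta_j=\tfrac12\big(V(c_{<j},1)-V(c_{<j},-1)\big).$$
By sampling, compute an unbiased estimate $d_j$ of $\delta_j$ with variance at most $m^{-2}$. The algorithm maintains $P=\sum_{i<j}r_id_i$ and $Q=\sum_{i<j}r_ip_i$, where the residuals $r_i$ are defined below. Put $\lambda(p)=Pd_j+Qp/m$.

1. If $\lambda(1)\ge0$, set $p_j=q_j=1$.
2. Otherwise, if $\lambda(-1)\le0$, set $p_j=q_j=-1$.
3. Otherwise set $q_j=0$, and let $p_j\in[-1,1]$ be a multiple of $1/m$ within $1/m$ of the root of $\lambda$.

On seeing $b_j$, set $r_j=b_j-q_j$ and draw a sign $c_j$ with mean $r_j/100$.

**Analysis.** In cases 1 and 2 we have $r_j\lambda(p_j)\le0$. In case 3 we have $r_j\lambda(p_j)\le2/m$, because $|Q|\le2m$. Hence $P^2+Q^2/m$ grows by at most $4d_j^2+8/m$ in round $j$. Writing $\sigma^2=\mathbb E\sum_j\delta_j^2$, the final values satisfy
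$$\mathbb E[P^2+Q^2/m]\le4\sigma^2+12.\tag{2}$$

Let $\Delta=\sum_jr_j\delta_j$, and let $\|\cdot\|$ denote the $L^2$ norm. Then $\|\Delta-P\|\le2$, so $\|\Delta\|\le2\sigma+6$. Telescoping $V$ gives
$$\Phi(c)-V(\emptyset)=\sum_j\delta_jc_j=W+\Delta/100,\qquad W=\sum_j\delta_j(c_j-r_j/100).$$
The sum $W$ is a martingale with mean zero and $\|W\|\ge0.99\sigma$. The left side has absolute value at most 1. Therefore $0.99\sigma\le1+(2\sigma+6)/100$, which gives $\sigma\le1.1$. It follows that $\mathbb E\,\Phi(c)<0.3$.

Fix $f$ and write $f_j=f(x_j)$. By Markov's inequality, (2), and Chebyshev's inequality, the events
$$\Phi(c)<0.6,\qquad|Q|\le15\sqrt m,\qquad\Big|\sum_jf_j(c_j-r_j/100)\Big|\le4\sqrt m$$
fail with probabilities at most $0.5$, $0.1$ and $0.1$, respectively.

Suppose all three hold. Validity gives $\sum_jf_jc_j<R$, and so $\sum_jf_jr_j\le100R+400\sqrt m$. Every round satisfies $(f_j-p_j)q_j\le0$. Hence
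$$\sum_j(f_j-p_j)b_j\le\sum_j(f_j-p_j)r_j\le100R+415\sqrt m.$$

This bound holds with probability at least $0.3$. Run $m$ independent copies and combine their predictions by exponential weights, which loses $O(\sqrt{m\log m})$ against the best copy [6, Chapter 2]. All copies miss the bound with probability at most $0.7^m$, which contributes $O(1)$ to the expectation. ◀

▶ **Lemma 16.** *There is a constant $c_1>0$ with the following property. Suppose that for each $N\in(m,2m]$, an algorithm maps $X\sim D_n^N$ to a test that is $R$-valid with probability at least $1-1/m$. If $R+\sqrt{m\log m}\le c_1\varepsilon m$, then $\mathcal C$ is $\varepsilon$-agnostically learnable over $D_n$ from $O(m)$ examples, with success probability $0.9$ and polynomial overhead in time.*

**Proof.** For a labeled sample $S$ and a point $x$, predict as follows. Randomly order the points of $S$ together with $x$, and build a test for this tuple. Run Lemma 15 until it predicts the label of $x$, and round the prediction to a sign without bias. Let $H_S(x)$ be the mean of this sign. It does not depend on the order of $S$.

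Draw $2m$ examples $(x_i,b_i)$, and let $S_N$ be the multiset of the first $N$. For $m<N\le2m$, put $Y_N=b_NH_{S_{N-1}}(x_N)$. Given the earlier examples, its mean is
$$E_N=\langle H_{S_{N-1}},g\rangle .$$
Given $S_N$ and the later examples, its mean is
$$E'_N=\frac1N\sum_{i\le N}b_iH_{S_N\setminus\{(x_i,b_i)\}}(x_i).$$

The variables $Y_N-E_N$ are martingale differences. The variables $Y_N-E'_N$ are martingale differences in reverse order. Each has variance at most 1. So the averages of $E_N$ and $E'_N$ over $N$ differ by at most $2/\sqrt m$ in $L^2$.

Let $f$ be an optimal concept. The quantity $NE'_N$ is the expected total gain of the online predictor on a random ordering of $S_N$. By Lemma 15,
$$E'_N\ge\frac1N\sum_{i\le N}f(x_i)b_i-O(c_1\varepsilon)-2\pi_N,$$
where $\pi_N$ is the probability of an invalid test given $S_N$. We have $\mathbb E\,\pi_N\le1/m$. The empirical correlation of $f$ is within $1/\sqrt m$ of $\langle f,g\rangle$ in $L^2$.

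Let $\bar H$ be the average of the $H_{S_{N-1}}$. The estimates above give
$$\mathbb E\max\big(0,\langle f,g\rangle-\langle\bar H,g\rangle\big)=O(c_1\varepsilon).$$
For small $c_1$, it follows that $\langle\bar H,g\rangle\ge\langle f,g\rangle-\varepsilon/2$ with probability $0.95$.

The function $\bar H$ is the mean of a randomized circuit. A random fixing of its coins loses at most $\varepsilon/2$ in correlation with probability $\Omega(\varepsilon)$. Draw $O(1/\varepsilon)$ fixings, estimate their correlations to within $\varepsilon/2$, and output the best. This step succeeds with probability $0.95$ and uses $O(\varepsilon^{-2}\log(2/\varepsilon))=O(m)$ fresh examples. The total loss in correlation is at most $2\varepsilon$. ◀

### 4.2 Learning from MK$^{\mathsf t}$P

**Proof of Theorem 4.** Let $m$ be a large constant multiple of the claimed sample bound, so $m=O(Z^4)$. Let $m<N\le2m$ and $X\sim D_n^N$. Let $\ell=O(s\log s)$ be the length of a circuit description.

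Amplify the assumed heuristic, counting $\bot$ as acceptance. For any time bound $t'$, we obtain an algorithm that accepts each $y$ with $\mathsf K^{t'}(y)\le|y|-10$ with probability at least $0.99$. It accepts a uniform $y$ with probability at most $0.01$.

**The tests.** For $0\le k\le2|X|$, the test $\Phi_{t,k}$ runs this algorithm on
$$y=(r,\mathsf{DP}_k(X;z),b).$$
Here $r\in\{0,1\}^t$ and $z$ are uniform, and $t'$ is a large enough fixed polynomial in $t$. There is a constant $c$ such that the following hold for all $t\ge Z^c$.

- **(a)** If $k\ge\mathsf{pK}^t(X)+c\log t$, then $\Phi_{t,k}(b)\ge0.6$ for every $b$.
- **(b)** If $k\ge\mathsf{pK}^t(X)+\ell-R^2/(2N)+c\log t$, then $\Phi_{t,k}(b)\ge0.6$ whenever $\sum_jf(x_j)b_j\ge R$ for some $f\in\mathsf{SIZE}[s]$.
- **(c)** If $\mathbb E_b\Phi_{t,k}(b)\ge0.1$, then $\mathsf{pK}^{t^c}(X)\le k+c\log t$.

For (a), describe $y$ by $r$, $z$, $b$ and a program for $X$ given $r$. A program of length $\mathsf{pK}^t(X)$ exists for $2/3$ of all $r$.

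For (b), replace $b$ in this description by $f$ and the rank of the disagreement vector in a Hamming ball. By Hoeffding's inequality, the ball has at most $2^{N-R^2/(2N)}$ elements. Ranks can be decoded in polynomial time.

For (c), apply Lemma 8 to the distinguisher that supplies its own uniform $r$ and $b$.

**Choosing a time bound.** In this proof, set $t_0=Z^c$ and $t_{i+1}=t_i^c$, and write $P_i=\mathsf{pK}^{t_i}(X)$. A learner using $t_0,\dots,t_J$ runs in time $t_J^{O(1)}$. If $K$ is large, we can keep this below $\tau$ with some $J\ge1$ satisfying $J=\Omega(L(\tau,Z))$.

For each $i\le J$ and each $k$, estimate $\mathbb E_b\Phi_{t_i,k}(b)$ to within $0.05$. All the estimates can be made correct with probability $1-1/(2m)$. Let $k_i$ be the largest $k$ whose estimate is at most $0.15$. It exists, because $y$ is uniform when $k=0$.

The test $\Phi_{t_i,k_i}$ has mean at most $0.2$. Apply (a) to $k_i$ and (c) to $k_i+1$. For some $e=O(\log\tau)$, we get
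$$P_{i+1}-e\le k_i\le P_i+e.$$
If $k_i=2|X|$, the left inequality holds trivially.

Choose $i\in[J]$ to minimize $k_{i-1}-k_i$, and output the test $\Phi_{t_i,k_i}$. Then
$$P_i-k_i\le k_{i-1}-k_i+e\le\frac{k_0-k_J}J+e\le\frac{P_0-P_{J+1}}J+3e.\tag{3}$$

**Bounding the total drop.** Let $\mu=D_n^N$. For large enough $c$, Lemma 9 gives $P_0\le\log(1/\mu(X))+a+O(\log Z)$.

For any $t$ and $j$, at most $O(2^j)$ strings have $\mathsf{pK}^t=j$. This is because each $r$ yields at most $2^j$ outputs, while each such string arises from $2/3$ of all $r$. Summing over the $O(|X|)$ possible values of $j$,
$$\Pr\big[P_{J+1}<\log(1/\mu(X))-u\big]\le O(|X|)\cdot2^{-u}.$$
Thus $P_0-P_{J+1}\le a+O(\log Z)$ with probability at least $1-1/(2m)$.

By (3) and (b), with probability at least $1-1/m$ the chosen test is $R$-valid for
$$R=O\Big(\sqrt{m\,(\ell+a/J+\log\tau)}\Big).$$
Our choice of $m$ meets the condition of Lemma 16, and the theorem follows. ◀

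### 4.3 Learning from MKTP

**Proof of Proposition 7.** We follow the reduction to the uniform distribution in [10]. Let $S:\{0,1\}^T\to\{0,1\}^n$ be the given sampler, and let $m$ be as chosen below.

Under our assumption, every polynomial-time function with auxiliary input can be distributionally inverted to any inverse-polynomial accuracy [10, Corollary 26]. So there is an efficient $I$ such that $(I(x),x)$, for $x\sim D_n$, is $m^{-2}$-close to $(\omega,S(\omega))$, for uniform $\omega$. It therefore suffices to learn $g\circ S$ against the class $\{f\circ S:f\in\mathsf{SIZE}[s]\}$ under the uniform distribution. We then compose the randomized hypothesis of Lemma 16 with $I$ before its coins are fixed.

For a tuple $X$ of $N$ seeds, where $m<N\le2m$, the test runs the amplified heuristic on $(X,b)$ with threshold $|X|+N-\lceil3\log m\rceil$. It counts $\bot$ as acceptance. We can arrange that a uniform string is accepted with probability at most $m^{-2}$. By Markov's inequality, $\mathbb E_b\Phi(b)\le0.2$ for all but a $1/m$ fraction of $X$.

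Let $\xi=c_1\varepsilon/4$, and suppose $\sum_jf(S(x_j))b_j\ge\xi N$. Cut the disagreement vector into blocks of length $\Theta(\xi^{-2}\log m)$. Store each block by its rank among strings of the same weight, with an $O(\log m)$-bit header giving its weight and location.

The product of the binomial coefficients involved is at most $2^{N-\xi^2N/2}$. With a large enough constant in the block length, the encoding has at most $N-\xi^2N/4$ bits. Any one bit can be decoded in time $\mathsf{poly}(\xi^{-1},\log m)$. A bit of $b$ also requires one evaluation of $S$ and one of $f$. Hence
$$\mathsf{KT}(X,b)\le|X|+N-\xi^2N/4+\widetilde O\big(s+a+T+\varepsilon^{-O(1)}\big).$$
This is below the threshold for a suitable $m$ of the claimed size. So, with probability at least $1-1/m$, the test is $2\xi m$-valid, and Lemma 16 applies. ◀

## 5 Open questions

Our lower bounds concern average-case heuristics. They do not cover the stronger assumption $\mathsf{MKTP}\in\mathsf{BPP}$ of [10, Theorem 6]. Can an exact worst-case algorithm for $\mathsf{MKTP}$ remove the polynomial dependence of the sample size on $T$? Can an exact algorithm for $\mathsf{MK^tP}$ remove the dependence on $a$?

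Theorem 3 does not rule out a nonrelativizing proof that $O(s\log s/\varepsilon^2)$ examples suffice when $\mathsf{NP}$ is easy on average. Its hard distributions suggest a first case to try: the uniform distribution on an explicitly listed union of subcubes.
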